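\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Cut-Off Distances of Reed-Muller Codes\\ and Their Hermitian Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the list-decoding size of generalized Reed-Muller codes is
sensitive to the subfields of the alphabet. Fix the field size $q$ and the
degree $d$, and let the number of variables $n$ grow. The $k$th cut-off
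distance is the radius at which the list size jumps to $2^{\Theta(n^k)}$.
Kaufman and Lovett found these distances for $q=2$ and conjectured a formula
for prime $q$. We determine them for every finite field, both for the list size
and for the accumulative weight distribution. The formula is correct, with
exactly one family of exceptions: if $q$ is a square and
$d\equiv\sqrt q+1 \pmod{q-1}$, then Hermitian forms lower the second cut-off.
At each fixed radius between its true and predicted values, the list size is
$q^{n^2/2+O(n)}$. We also show that between the $(k-1)$st and $k$th cut-offs,
at a gap $\epsilon\ge q^{-n}$ from the latter, the list size is
$(1/\epsilon)^{\Theta(n^{k-1})}$. The proofs are elementary.
\end{abstract}

\section{Introduction}

A list decoder must report every codeword near a received word, so its first
limitation is the number of such codewords. For binary Reed-Muller codes of
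constant degree, Kaufman and Lovett~\cite{KL} showed that the order of growth of
the logarithm of this number changes at only finitely many radii, which they
called cut-off distances. In this paper we locate the cut-off distances over
every finite field.

Let $\F=\F_q$, where $q$ is a prime power. We identify a function $\F^n\to\F$
with its reduced polynomial, in which all individual degrees are less than $q$.
For an affine space $X$ over $\F$, let $\cP_d(X)$ be the space of functions of
total degree at most $d$ on $X$. The generalized Reed-Muller code is
$\cP_d=\cP_d(\F^n)$. Throughout, $q$ and $d\ge1$ are fixed, and implied
constants may depend on them.

The distance $\dist(f,g)$ is the fraction of points at which $f$ and $g$ differ,
and the weight of $f$ is $\dist(f,0)$. A nonzero polynomial of degree at most
$j$ has weight at least
\[
\delta(j)=q^{-a}(1-b/q),\qquad\text{where } j=a(q-1)+b,\quad 0\le b\le q-2 .
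\]
This bound is attained by a polynomial in at most $j$ variables. The function
$\delta$ is strictly decreasing, and multiplying polynomials in disjoint
variables shows that $\delta(i)\delta(j)\ge\delta(i+j)$.

\begin{dfn}[List-decoding size and accumulative weight distribution]
For $f:X\to\F$ let $B_d(f,\alpha)=\{P\in\cP_d(X):\dist(P,f)\le\alpha\}$. For
$X=\F^n$ put
\[
L(\alpha)=\max_f|B_d(f,\alpha)|,\qquad A(\alpha)=|B_d(0,\alpha)| .
\]
\end{dfn}

Below the minimum distance the lists are bounded. This is due to Gopalan,
Klivans and Zuckerman~\cite{GKZ} for $q=2$, to Bhowmick and Lovett~\cite{BL} for
prime $q$, and to Bhattacharyya and Bhowmick~\cite{BB} in general.

\begin{thm}[Theorem 1.1 in~\cite{BB}]\label{thm:bounded}
If $\beta<\delta(e)$, then $|B_e(f,\beta)|$ is bounded in terms of $q$, $e$ and
$\beta$.
\end{thm}

\subsection{Cut-off distances over prime fields}

In the appendix of~\cite{KL} it is conjectured that, for prime $q$, the $k$th
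cut-off distance of both $L$ and $A$ is
\[
r_1=\delta(d),\qquad r_k=(1-1/q)\,\delta(d-k)\quad(2\le k\le d).
\]
That paper proves the case $q=2$ and the lower bound
$A(r_k)\ge2^{\Omega(n^k)}$. For $q=2$, Kaufman, Lovett and Porat~\cite{KLP}
then found the right dependence on the gap to the cut-off. For other primes the
best upper bound we know of uses higher-order Fourier analysis.

\begin{thm}[Theorem 2 in~\cite{BL}]\label{thm:BL}
If $q$ is prime, $1\le k\le d$ and $\epsilon>0$, then
\[
L(\delta(d-k+1)-\epsilon)\le 2^{O_\epsilon(n^{k-1})}.
\]
\end{thm}

This places the $k$th cut-off between $\delta(d-k+1)$ and $r_k$. For $k\ge2$
the two numbers coincide only when $q-1$ divides $d-k$. See also~\cite{BL2} for
fields of large characteristic.

The formula for $r_k$ makes sense for every prime power. Neither the minimum
distance nor Theorem~\ref{thm:bounded} distinguishes prime fields from other
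fields. This suggests our question: \emph{do the higher cut-off distances detect
the subfields of $\F_q$?}

\subsection{Our Results}

They do, in exactly one way. Consider cubics over $\F_4$, for which $r_2=9/16$.
If $c_{ji}=c_{ij}^2$, then the cubic
\[
z+z^2+\sum_{i,j}c_{ij}v_iv_j^2
\]
takes its values in $\F_2$ and has weight $1/2$. There are $2^{\Omega(n^2)}$
such cubics, so the second cut-off is smaller than $r_2$. Traces, norms and
additive polynomials give many other large families of polynomials with few
values. We show that only the Hermitian ones can move a cut-off.

\begin{dfn}[Cut-off distances]
The pair $(q,d)$ is \emph{Hermitian} if $q=s^2$ and $d=a(q-1)+s+1$ for integers
$s\ge2$ and $a\ge0$. Let $\rho_k=r_k$ for $1\le k\le d$, except that for a
Hermitian pair
\[
\rho_2=q^{-a}(1-1/s)=\delta(d-1).
\]
\end{dfn}

For a Hermitian pair one computes $r_2=(1+\frac1{qs})\rho_2$. In all cases
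$\rho_1<\dots<\rho_d=1-1/q$.

\begin{thm}[First main theorem: cut-off distances]\label{thm:main}
Let $q$ be a prime power and $2\le k\le d$. There are $c,C,n_0>0$, depending
only on $q$ and $d$, such that for $n\ge n_0$ and
$q^{-n}\le\epsilon\le\rho_k-\rho_{k-1}$,
\[
(1/\epsilon)^{c\,n^{k-1}}\le A(\rho_k-\epsilon)\le L(\rho_k-\epsilon)
\le(1/\epsilon)^{C\,n^{k-1}} .
\]
For $\alpha\ge\rho_d$, both $A(\alpha)$ and $L(\alpha)$ are $2^{\Theta(n^d)}$.
\end{thm}

Together with Theorem~\ref{thm:bounded}, this proves the conjecture of~\cite{KL}
as stated for prime fields. Its extension to prime powers fails precisely for
the Hermitian pairs. In the range where it fails, we determine the list size up
to a factor polynomial in the block length.

\begin{thm}[Second main theorem: the Hermitian window]\label{thm:window}
Let $(q,d)$ be Hermitian and fix $\alpha$ with $\rho_2\le\alpha<r_2$. Then both
$A(\alpha)$ and $L(\alpha)$ are $q^{n^2/2+O_\alpha(n)}$.
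\end{thm}

Kasami and Tokura~\cite{KT} classified the binary codewords of weight less than
$\rho_2=2^{1-d}$. Over general fields, the first few weights have been studied
one at a time~\cite{DGM,Geil,Led2,Led3}. Our bounds give a structure theorem,
though not a classification, all the way up to $\rho_2$.

\begin{cor}[Codewords of low weight]\label{cor:junta}
Let $d\ge2$ and $\epsilon>0$. A polynomial of degree at most $d$ and weight at
most $\rho_2-\epsilon$ is a function of $O(\log(1/\epsilon))$ linear forms. The
set of weights of polynomials of degree at most $d$, in any number of variables,
has $\rho_2$ as its least accumulation point.
\end{cor}

\subsection{Techniques}

We start from the idea of~\cite{KL}: describe a codeword in the list by a few of
its derivatives of order $d-k+1$, at a cost of $O(n^{k-1})$ bits each. As
in~\cite{GKZ,KLP}, we work with a small subspace $W$. The description specifies
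the codeword on every coset of $W$, up to a polynomial of degree $d-k$.

The binary argument shows that such a description determines the codeword. We
instead study the ambiguity that it leaves. On each coset there are boundedly
many candidates, and two codewords with the same description differ by a
permutation of the candidates. This permutation depends polynomially on the
coset, and such polynomial families of permutations form a group.

If the group is large, it contains a nontrivial family $\tau(t_1,\dots,t_k)$
that is the identity whenever some $t_i$ is zero. We compose many independent
copies of $\tau$. Below the radius $r_k$, this produces a polynomial of minimum
weight. The classical description of such polynomials then forces a monomial
$t_1t_2^st_3\cdots t_k$, with $2\le s<q$, to equal $t_1(t_2\cdots t_k)^{q/s}$.
Hence $k=2$ and $q=s^2$.

Hermitian surfaces are also known to be extremal in a different problem, that of
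bounding the number of points on a hypersurface without linear
components~\cite{HK}. We do not use that result.

\subsection{Organization}

Section~\ref{sec:cutoff} proves Theorem~\ref{thm:main} and
Corollary~\ref{cor:junta}. Section~\ref{sec:window} proves
Theorem~\ref{thm:window}. Appendix~\ref{sec:flats} proves a lemma about lists on
random flats (affine subspaces). It also gives a short proof of
Theorem~\ref{thm:bounded}, so that nothing here depends on higher-order Fourier
analysis.

\section{Cut-off distances of generalized Reed-Muller codes}\label{sec:cutoff}

Theorem~\ref{thm:main} combines the following two bounds.

\begin{thm}[Upper bound on the list-decoding size]\label{thm:upper}
For $2\le k\le d$, $n\ge1$ and $0<\epsilon\le\rho_k$,
\[
L(\rho_k-\epsilon)\le(1/\epsilon)^{O(n^{k-1})}.
\]
\end{thm}

\begin{lemma}[Lower bound on the accumulative weight]\label{lem:lower}
Let $n$ be large. For $1\le k\le d$ we have $A(\rho_k)\ge2^{\Omega(n^k)}$, and
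for a Hermitian pair $A(\rho_2)\ge q^{n^2/2-O(n)}$. For $2\le k\le d$ and
$q^{-n}\le\epsilon\le\rho_k-\rho_{k-1}$,
\[
A(\rho_k-\epsilon)\ge(1/\epsilon)^{\Omega(n^{k-1})}.
\]
\end{lemma}

The lower bound comes from explicit families. The non-Hermitian ones
follow~\cite{KL,KLP}.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Split the variables into disjoint blocks $x,y,z,v$, where $x$ has $d$ variables
and $v$ has all those not otherwise used. Let $E_j(x)$ have degree $j$ and
weight $\delta(j)$.

For $k=1$, assume that $E_d$ depends on $x_1$, and replace $x_1$ by $x_1+g(v)$
with $g$ linear. For $k\ge2$, the polynomials $E_{d-k}(x)(z+g(v))$ with
$\deg g\le k$ have weight $r_k$. In both cases different choices of $g$ give
different codewords. For a Hermitian pair let $\Tr(z)=z+z^s$, and take
\[
E_{a(q-1)}(x)\Big(\Tr(z)+\sum_{i,j}c_{ij}v_iv_j^s\Big),\qquad c_{ji}=c_{ij}^s .
\]
The second factor has degree at most $s+1$ and is uniformly distributed in
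$\F_s$. This gives $s^{(n-d-1)^2}$ codewords of weight $\rho_2$.

For the last assertion, if $\epsilon>\rho_k/q$ we use the bound on
$A(\rho_{k-1})$. Otherwise let
$m=\min(\lfloor\log_q(\rho_k/\epsilon)\rfloor,\lfloor n/4\rfloor)$, which is
$\Omega(\log(1/\epsilon))$. For $g_1,\dots,g_m$ of degree at most $k-1$ take
\[
E_{d-k}(x)\sum_{i=1}^m y_i(z_i+g_i(v))
\qquad\text{or}\qquad
E_{a(q-1)}(x)\,\Tr\Big(\sum_{i=1}^m y_i^s(z_i+g_i(v))\Big),
\]
the second when $k=2$ and the pair is Hermitian. These are
$2^{\Omega(mn^{k-1})}$ distinct codewords, each of weight
$\rho_k(1-q^{-m})\le\rho_k-\epsilon$.
\end{proof}

The upper bound is organized around the following object.

\begin{dfn}[Polynomial action]
A \emph{polynomial action} on a set $\cC\subseteq\cP_d$ consists of a group
$\cG_m$ of maps $\F^m\to\Sym(\cC)$ for every $m\ge1$, under pointwise
composition, such that:
\begin{enumerate}
\item if $\sigma\in\cG_m$ and $\phi:\F^{m'}\to\F^m$ is affine, then
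$\sigma\circ\phi\in\cG_{m'}$;
\item if $\sigma\in\cG_m$ and $Q\in\cC$, then $(y,t)\mapsto(\sigma(t)Q)(y)$ has
total degree at most $d$ on $\F^n\times\F^m$.
\end{enumerate}
We write $\cT_k$ for the subgroup of those $\tau\in\cG_k$ for which $\tau(t)$ is
the identity whenever $t_1\cdots t_k=0$.
\end{dfn}

For example, if $\deg h\le d-k$, the polynomials $g(t)$ of degree at most $k$
act on $\cC=\F h$ by $Q\mapsto Q+g(t)h$. Here $\cT_k$ consists of the scalar
multiples of $t_1\cdots t_k$.

\begin{lemma}[Main technical lemma]\label{lem:main}
Let $2\le k\le d$. Consider a polynomial action on $\cC$ with $\cT_k$
nontrivial, and suppose that every member of $\cC$ is at distance less than
$r_k$ from a function $f$. Then:
\begin{enumerate}
\item $k=2$, the pair $(q,d)$ is Hermitian, and some member of $\cC$ is at
distance at least $\rho_2$ from $f$.
\item If $\cC'$ is an orbit of the group generated by
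$\{\tau(t):\tau\in\cT_2,\ t\in\F^2\}$, then $\cT_2$ induces at most $q$ distinct
maps $\F^2\to\Sym(\cC')$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Covering by orbits]\label{lem:cover}
Let $2\le k\le d$, $\alpha\le r_k$, $0<\epsilon\le1$ and $f:\F^n\to\F$. Then
$B_d(f,\alpha)$ is covered by $(2/\epsilon)^{O(n^{k-1})}$ sets of the form
\begin{equation}\label{eq:orbit}
\{\,x\mapsto(\sigma(x)P)(x)\ :\ \sigma\in\cG_n\,\}.
\end{equation}
Each comes from a polynomial action on a set $\cC$ with
$P\in\cC\subseteq B_d(f,\alpha+\epsilon)$ and $|\cC|=O(1)$. The implied
constants depend only on $q$ and $d$.
\end{lemma}

We deduce Theorem~\ref{thm:upper} from these two lemmas before proving them. The
link between them is an interpolation property.

\begin{claim}\label{clm:interp}
If $\cT_k$ is trivial, then each $\sigma\in\cG_n$ is determined by its values at
the points with fewer than $k$ nonzero coordinates.
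\end{claim}

\begin{proof}
Otherwise some $\sigma\ne1$ in $\cG_n$ is the identity at all those points.
Choose $x$ of minimal support with $\sigma(x)\ne1$. Let $k$ of its nonzero
coordinates vary, and keep the other coordinates fixed. By minimality, this
gives a nontrivial member of $\cT_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:cover} with $\alpha=\rho_k-\epsilon$ and with $\epsilon/2$
in place of $\epsilon$. In each resulting action, all members of $\cC$ are at
distance less than $\rho_k$ from $f$. By Lemma~\ref{lem:main}, $\cT_k$ is
trivial. Claim~\ref{clm:interp} gives
$|\cG_n|\le(|\cC|!)^{O(n^{k-1})}=2^{O(n^{k-1})}$. Multiplying by the number of
sets proves the theorem, since $\epsilon\le1-1/q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:junta}]
Let $P$ be such a polynomial, and let $m$ be the codimension of the subspace
\[
\{u\in\F^n: P(x+tu)=P(x)\text{ for all }x\in\F^n,\ t\in\F\}.
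\]
Then $P$ is a function of $m$ linear forms. Add unused variables so that
$n\ge2m$. Invertible linear substitutions preserve degree and weight, and they
move this subspace to every subspace of codimension $m$. Hence
$q^{mn/2}\le q^{m(n-m)}\le A(\rho_2-\epsilon)$, and Theorem~\ref{thm:upper}
gives $m=O(\log(1/\epsilon))$. In particular only finitely many weights lie
below $\rho_2-\epsilon$. On the other hand, all the weights $\rho_2(1-q^{-j})$,
$j\ge1$, occur in the proof of Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lem:main}}

We need two facts about weights. The first is essentially Claim~4.2
in~\cite{BL}.

\begin{claim}\label{clm:SZ}
Let $\Phi(y,\xi)$ have total degree $l\ge1$ in the variables $\xi$. Suppose some
monomial of degree $l$ in $\xi$ has a nonzero coefficient $c(y)$ of degree at
most $D-l$. Then for every function $f$,
\[
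\Pr_{y,\xi}[\Phi(y,\xi)\ne f(y)]\ge\delta(D).
\]
In particular, if $\deg\Phi\le D$ and $\dist(\Phi(\cdot,\xi),f)<\delta(D)$ for
all $\xi$, then $\Phi$ does not depend on $\xi$.
\end{claim}

\begin{proof}
When $c(y)\ne0$, the polynomial $\Phi(y,\cdot)-f(y)$ has degree $l$. So the
probability is at least $\delta(D-l)\delta(l)\ge\delta(D)$.
\end{proof}

The second fact combines the value of the second weight~\cite{Geil} with the
description of the words of minimum weight~\cite{DGM}. Both are also recalled in
the introduction of~\cite{Led2}.

\begin{thm}[\cite{DGM,Geil}]\label{thm:second}
Let $2\le s\le q-1$ and $M\ge2$. A nonzero polynomial on $\F^M$ of degree at
most $s$ and weight less than $(1-\frac1q)(1-\frac{s-1}q)$ has the form
$\psi(\lambda(\xi))$, where $\lambda$ is a nonzero linear form and $\psi$ is a
univariate polynomial of degree exactly $s$.
\end{thm}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
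Put $e=d-k$. Let $\cR$ be any subset of $\cT_k$ containing a nontrivial element.
Let $\Gamma$ be the group generated by the permutations $\tau(t)$ with
$\tau\in\cR$, and let $Q\in\cC$ be any word not fixed by $\Gamma$. Define
\[
F_\tau(y,t)=(\tau(t)Q)(y)-Q(y),\qquad
\omega(y)=\Pr_{\gamma\in\Gamma}[(\gamma Q)(y)\ne f(y)].
\]
The mean $\E\,\omega$ is the average distance from $f$ of the orbit $\Gamma Q$,
so
\begin{equation}\label{eq:small}
\E\,\omega<r_k<\delta(e).
\end{equation}
Every monomial of $F_\tau$ contains all of $t_1,\dots,t_k$. Define $s\ge1$ by
letting $k-1+s$ be the largest total degree in $t$ of the $F_\tau$ with
$\tau\in\cR$. Let $Y$ be the set of $y$ for which $(\gamma Q)(y)$ is not
constant on $\Gamma$. It contains the support of the coefficient of any monomial
of degree $k-1+s$ in $t$, and so
\begin{equation}\label{eq:Y}
\Pr[y\in Y]\ge\delta(e-s+1).
\end{equation}

Let $(\tau_i,z_i)_{i\le M}$ be a sequence that runs through $\cR\times\F^{k-1}$
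many times in a fixed order. For $1\le j\le k$, let $\gamma_{j,i}(\xi_i)$ be the
value of $\tau_i$ at the point whose $j$th coordinate is $\xi_i$ and whose other
coordinates are $z_i$. Put
\[
\Phi_j(y,\xi)=\big(\gamma_{j,1}(\xi_1)\cdots\gamma_{j,M}(\xi_M)\,Q\big)(y),
\qquad \xi\in\F^M .
\]
Each $\gamma_{j,i}(0)$ is the identity. So for uniform $\xi$, the product over
one pass gives positive probability to the identity and to every generator of
$\Gamma$. As the number of passes grows, the whole product tends to the uniform
distribution on $\Gamma$, and
\begin{equation}\label{eq:limit}
\Pr_\xi[\Phi_j(y,\xi)\ne f(y)]\longrightarrow\omega(y)\qquad\text{for all }y,j.
\end{equation}
From now on the number of passes is sufficiently large.

\medskip\noindent\emph{Step 1: the monomials of top degree in $\xi$ are pure
powers.}
The polynomial
\[
\big(\tau_1(t^1)\cdots\tau_M(t^M)Q\big)(y),\qquad t^1,\dots,t^M\in\F^k,
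\]
has total degree at most $d$. Setting one variable of a block $t^i$ to zero
removes all dependence on that block. Hence a monomial that contains one
variable of a block contains all $k$ of them.

Now $\Phi_j$ is obtained by fixing $k-1$ variables in every block. So a monomial
of degree $l$ in $\xi$ that contains at least two of the $\xi_i$ has a
coefficient of degree at most $d-l-2(k-1)\le e-l$ in $y$. If such a monomial had
top degree in $\xi$, Claim~\ref{clm:SZ} would give
$\Pr[\Phi_j\ne f]\ge\delta(e)$. This contradicts~\eqref{eq:small}
and~\eqref{eq:limit}.

\medskip\noindent\emph{Step 2: the top degree is $s$.}
The pure powers in $\Phi_j$ are found by setting all but one of the $\xi_i$ to
zero. So the degree $s_j$ of $\Phi_j$ in $\xi$ is the largest degree in $t_j$ of
the $F_\tau$. In particular $s_j\le\min(s,q-1)$. For $y\in Y$ the polynomial
$\Phi_j(y,\cdot)$ is nonconstant, so~\eqref{eq:limit} gives
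$\omega(y)\ge\delta(s_j)$. If $s_j\le s-1$, then
$\E\,\omega\ge\delta(e-s+1)\delta(s-1)\ge\delta(e)$, contrary
to~\eqref{eq:small}. Therefore $s_j=s\le q-1$ for every $j$, and
\begin{equation}\label{eq:omega}
\omega(y)\ge\delta(s)\qquad(y\in Y).
\end{equation}
Let $h_{j,\tau}(y)$ be the coefficient of $t_j^s\prod_{l\ne j}t_l$ in $F_\tau$.
No other monomial in $t$ of $F_\tau$ contains $t_j^s$. Writing $\pi(z)$ for the
product of the coordinates of $z$, the part of $\Phi_j$ of degree $s$ in $\xi$
is thus
\begin{equation}\label{eq:top}
\sum_{i=1}^M h_{j,\tau_i}(y)\,\pi(z_i)\,\xi_i^s .
\end{equation}

\medskip\noindent\emph{Step 3: $k=2$ and $q=s^2$.}
If $\omega(y)\ge(1-1/q)\delta(s-1)$ for all $y\in Y$, then~\eqref{eq:Y} gives
$\E\,\omega\ge r_k$. So we may fix $y\in Y$ with
\[
\omega(y)<\Big(1-\frac1q\Big)\Big(1-\frac{s-1}q\Big).
\]
By~\eqref{eq:omega}, $s\ge2$. By~\eqref{eq:limit} and Theorem~\ref{thm:second},
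for every $j$ we have $\Phi_j(y,\xi)-f(y)=\psi_j(\lambda_j(\xi))$ with
$\deg\psi_j=s$ and $\lambda_j\ne0$. Hence~\eqref{eq:top} is a nonzero multiple
of $\lambda_j(\xi)^s$. In particular, for every $j$ some $h_{j,\tau}(y)$ is
nonzero.

Every pair $(\tau,z)$ is repeated in our sequence, so $\lambda_j$ has at least
two nonzero coefficients. But $\lambda_j^s$ has no mixed monomials. Thus
$\binom sl=0$ in $\F$ for $0<l<s$, which means that $s$ is a power of the
characteristic. The map $c\mapsto c^s$ on $\F$ then has inverse
$c\mapsto c^{q/s}$, where $2\le q/s\le q-1$. By~\eqref{eq:top}, the $i$th
coefficient of $\lambda_1$ is $c_{\tau_i}\pi(z_i)^{q/s}$, for some constants
$c_\tau$. Setting all but one of the $\xi_i$ to zero gives
\[
F_\tau(y,t)=\psi_1\big(c_\tau\,t_1(t_2\cdots t_k)^{q/s}\big)-\psi_1(0)
\qquad(\tau\in\cR,\ t\in\F^k).
\]
So the only monomial linear in $t_1$ that can occur in $F_\tau(y,\cdot)$ is
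$t_1(t_2\cdots t_k)^{q/s}$. For a $\tau$ with $h_{2,\tau}(y)\ne0$, the monomial
$t_1t_2^st_3\cdots t_k$ does occur. Hence $s=q/s$ and $k=2$.

\medskip\noindent\emph{Step 4: the degree $d$.}
Write $e-s+1=d-s-1=a(q-1)+b$ with $a\ge0$ and $0\le b\le q-2$. By~\eqref{eq:Y}
and~\eqref{eq:omega},
\[
q^{-a}\delta(b)\delta(s)\le\E\,\omega<r_2=q^{-a}\delta(1)\delta(b+s-1).
\]
If $b+s-1>q-1$, this is impossible, because
$\delta(b)\delta(s)\ge\frac2q\cdot\frac12\ge\delta(b+s-1)$. Otherwise
\[
q^2\big(\delta(b)\delta(s)-\delta(1)\delta(b+s-1)\big)
=(q-b)(q-s)-(q-1)(q-b-s+1)=(b-1)(s-1),
\]
which is negative only for $b=0$. So $(q,d)$ is Hermitian, and
$\E\,\omega\ge q^{-a}\delta(s)=\rho_2$. This proves part~1.

\medskip\noindent\emph{Step 5: proof of part 2.}
We may assume $|\cC'|>1$. Take $\cR=\cT_2$ and $Q\in\cC'$, and write
$h_\tau=h_{1,\tau}$. Let $\tau,\tau'\in\cT_2$ and $Q'\in\cC'$. The polynomial
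$(\tau(t,1)\tau'(t,1)Q')(y)$, with $t\in\F$, is a specialization of $\Phi_1$:
set one variable in each of the first two passes equal to $t$, set the others in
those passes to zero, and use the later passes to move $Q$ to $Q'$.
By~\eqref{eq:top}, its coefficient of $t^s$ is $h_\tau+h_{\tau'}$.

Hence $\tau\mapsto h_\tau$ is a homomorphism, and it does not depend on the
choice of $Q$ in $\cC'$. If some value of $\tau$ moves some $Q'\in\cC'$, then
Steps 1--3 applied to $\cR=\{\tau\}$ and $Q'$ show that $h_\tau\ne0$; note that
they give the same value $s=\sqrt q$. So the kernel acts trivially on $\cC'$,
and it suffices to show that the $h_\tau$ span a space of dimension one over
$\F$.

Each $h_\tau$ has degree at most $a(q-1)$ and vanishes outside $Y$. Suppose that
two of them are linearly independent. Their span has $q+1$ nonzero elements up
to scaling, each of weight at least $q^{-a}$, and at each point at most $q$ of
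these are nonzero. So $\Pr[y\in Y]\ge(1+\frac1q)q^{-a}$. However,
\eqref{eq:small} and~\eqref{eq:omega} give
$\Pr[y\in Y]<r_2/\delta(s)=(1+\frac1{qs})q^{-a}$, a contradiction.
\end{proof}

\subsection{Proof of the covering lemma: Lemma~\ref{lem:cover}}

We first collect some facts about restrictions. A linear subspace $W$
\emph{preserves degrees} on a space $H$ of polynomials if $\deg h|_W=\deg h$ for
all $h\in H$, where $\deg0=-\infty$. Translation does not change the top-degree
part of a polynomial, so degrees are then preserved on every coset of $W$. In
particular, restriction to a coset is injective on $H$.

\begin{claim}\label{clm:basic}
Let $w\le n$.
\begin{enumerate}
\item[(a)] The density of a subset of $\F^n$ in a random $w$-dimensional flat
differs from its density in $\F^n$ by more than $\zeta$ with probability at most
$q^{-w}/\zeta^2$.
\item[(b)] For a subspace $H\subseteq\cP_e$, a random $w$-dimensional subspace
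preserves degrees on $H$ with probability $1-o(1)$ as $w\to\infty$, at a rate
depending only on $q$, $e$ and $\dim H$.
\item[(c)] A map $\F^n\to\F^R$ with coordinates of degree at most $D$ takes each
value in its image with probability at least $\delta((q-1)DR)$.
\end{enumerate}
\end{claim}

\begin{proof}
Two different points of a randomly parametrized flat form a uniform pair of
distinct points, so (a) follows from Chebyshev's inequality.

For (b), let $h\in H$ have degree $j\ge1$. A monomial of degree $j$ involves at
most $j$ variables. So some monomial of degree $j$ in $t$ has a coefficient in
$h(t_1u_1+\dots+t_ju_j)$ that is a nonzero function of $(u_1,\dots,u_j)$. This
function has degree at most $j$, so it is nonzero with probability at least
$\delta(e)$. A random $w$-dimensional subspace can be sampled so as to contain
$w$ independent uniform vectors. It therefore lowers the degree of $h$ with
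probability at most $(1-\delta(e))^{\lfloor w/e\rfloor}$. Take a union bound
over $H$.

For (c), the indicator of the event $c(x)=b$ is the polynomial
$\prod_i(1-(c_i(x)-b_i)^{q-1})$.
\end{proof}

Call a basis $h_1,\dots,h_J$ of $H$, with degrees $d_1,\dots,d_J$,
\emph{graded} if $\deg\sum b_ih_i=\max\{d_i:b_i\ne0\}$ for all $b\ne0$. Such a
basis is obtained by extending bases of the spaces $H\cap\cP_j$ in increasing
order of $j$.

\begin{claim}\label{clm:patch}
Let $W$ preserve degrees on $H$, and let $h_1,\dots,h_J$ be a graded basis. Let
$X$ be a flat that is a union of cosets of $W$, and let $g\in\cP_D(X)$. There
are polynomials $c_i$ on $X$, with $\deg c_i\le D-d_i$, such that
\[
g=\sum_i c_i(x)h_i\quad\text{on }x+W
\]
for every $x\in X$ with $g|_{x+W}\in H|_{x+W}$. (A negative degree bound means
that $c_i=0$.)
\end{claim}

\begin{proof}
We define the $c_i$ with $d_i=j$ for decreasing $j$. Given those with $d_i>j$,
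the polynomial
\[
R(x,z)=g(x+z)-\sum_{d_i>j}c_i(x)h_i(x+z),\qquad (x,z)\in X\times W,
\]
has total degree at most $D$. The parts of degree $j$ in $z$ of the $h_i(x+z)$
with $d_i=j$ are linearly independent and do not depend on $x$. Choose linear
functionals dual to them, and define the $c_i(x)$ by applying these functionals
to the part of $R$ of degree $j$ in $z$. Then $\deg c_i\le D-j$. If
$g=\sum b_ih_i$ on $x+W$, then by induction $c_i(x)=b_i$.
\end{proof}

The last ingredient says that a random flat rarely creates new candidates. It is
proved in Appendix~\ref{sec:flats}.

\begin{lemma}[Lists on random flats]\label{lem:flats}
Let $e\ge0$, $\beta<\delta(e)$ and $\zeta>0$. For $f:\F^n\to\F$, a random
$w$-dimensional flat $Z$ satisfies
\[
B_e(f|_Z,\beta)\subseteq B_e(f,\beta+\zeta)|_Z
\]
with probability $1-o(1)$ as $w\to\infty$, uniformly in $f$ and $n\ge w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
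Put $e=d-k$ and $\beta^*=(r_k+\delta(e))/2$. By Theorem~\ref{thm:bounded}, all
balls $B_e(\cdot,\beta^*)$ have size at most some constant $\ell$. Fix a
constant $\eta>0$ with $2\eta<\delta((q-1)d\ell^2)$, and let
$\theta=\epsilon/(3\ell)$.

\medskip\noindent\emph{The description of a codeword.}
Let $P\in B_d(f,\alpha)$. Split $(r_k,\beta^*]$ into $\ell+1$ equal intervals.
One of them, say $(\beta-\zeta,\beta+\zeta]$, contains no distance $\dist(Q,f)$
with $Q\in P+\cP_e$. Let
\[
\Lambda=\{Q\in P+\cP_e:\dist(Q,f)\le\beta\},
\]
so that $P\in\Lambda$ and $|\Lambda|\le\ell$. Let $H$ be the span of the
differences of members of $\Lambda$. Choose a graded basis $h_1,\dots,h_J$ of
$H$, where $J<\ell$, and put $h_0=P$ and $d_0=d$. For
$v=(v_0,\dots,v_J)\in\F^{J+1}$ write
\[
h(v)=\sum_{i=0}^Jv_ih_i,\qquad \Delta(v)=\dist(h(v),f),\qquad
S=\{v:v_0=1,\ h(v)\in\Lambda\}.
\]
Then $h$ maps $S$ bijectively onto $\Lambda$, and $S$ spans $\F^{J+1}$.

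Call a flat $Z$ \emph{faithful} if $\Lambda|_Z$ is exactly the set of members of
$P|_Z+\cP_e(Z)$ within distance $\beta$ of $f|_Z$. By the choice of $\beta$,
Claim~\ref{clm:basic}(a), and Lemma~\ref{lem:flats} applied to $f-P$, a random
flat of large constant dimension $w$ is faithful with probability at least
$1-\eta/4$. We may assume $n\ge w$, since otherwise we can cover the list by
singletons. By Markov's inequality and Claim~\ref{clm:basic}(b), there is a
$w$-dimensional subspace $W$ that preserves degrees on $H$ and has at most an
$\eta$ fraction of unfaithful cosets.

Call a flat $Z$ \emph{accurate} if $|\dist(Q|_Z,f|_Z)-\dist(Q,f)|\le\theta$ for
all $Q\in\Lambda$. By Claim~\ref{clm:basic}(a), there is a subspace $U$ of
dimension
\[
m=\min\big(n,\lceil\log_q(\ell/(\eta\theta^2))\rceil\big)=O(\log(2/\epsilon))
\]
with at most an $\eta$ fraction of inaccurate cosets. The description of $P$
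consists of:
\begin{itemize}
\item the number $\beta$, the degrees $d_1,\dots,d_J$, the set $S$, and
$\lfloor\Delta(v)/\theta\rfloor$ for each $v\in S$;
\item a basis of $W$, and a basis $u_1,\dots,u_m$ of $U$;
\item for each $i\le m$, the terms of $P(x+z+tu_i)$ whose degree in
$(z,t)\in W\times\F$ exceeds $e$.
\end{itemize}
The last item consists of $O(m)$ polynomials in $x$ of degree at most $k-1$. As
$k\ge2$, there are $(2/\epsilon)^{O(n^{k-1})}$ descriptions.

Fix $P$, and let $P'\in B_d(f,\alpha)$ have the same description. We mark the
objects attached to $P'$ with primes. It remains to place $P'$ in a
set~\eqref{eq:orbit} that depends only on $P$. Note that $P'-P$ has degree at
most $e$ on every coset of every $W+\F u_i$.

\medskip\noindent\emph{Step 1: the candidates are permuted polynomially.}
Let $Z=x+W$ be faithful for both $P$ and $P'$, as it is for at least a $1-2\eta$
fraction of $x$. Since $P|_Z+\cP_e(Z)=P'|_Z+\cP_e(Z)$, we have
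$\Lambda|_Z=\Lambda'|_Z$. So $P'-P$ and $h'_1,\dots,h'_J$ all restrict to
members of $H|_Z$. Apply Claim~\ref{clm:patch} to these polynomials. We obtain a
matrix $\sigma(x)=(\sigma_{ji}(x))_{0\le j,i\le J}$, with top row
$(1,0,\dots,0)$ and
\begin{equation}\label{eq:deg}
\deg\sigma_{ji}\le d_i-d_j,
\end{equation}
such that for these $x$ and all $v$,
\begin{equation}\label{eq:id}
h'(v)=h(\sigma(x)v)\quad\text{on }x+W.
\end{equation}
For these $x$ we also have $\sigma(x)S=S$, because $v\mapsto h(v)|_Z$ is
injective on $\{v_0=1\}$.

Both statements extend to every $x$. The two sides of~\eqref{eq:id}, evaluated
at $x+z$, are polynomials of degree at most $d$ in $(x,z)$, and
$2\eta<\delta(d)$. And by Claim~\ref{clm:basic}(c), every value of $\sigma$ is
taken with probability greater than $2\eta$.

\medskip\noindent\emph{Step 2: $\sigma$ is constant on the cosets of $U$.}
Let $X$ be a coset of some $W+\F u_i$, and let $v\in S$. The polynomial
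$h'(v)-h(v)$ has degree at most $e$ on $X$. By~\eqref{eq:id} and
Claim~\ref{clm:patch}, for $j\ge1$ the $j$th coordinate of $\sigma(x)v-v$ has
degree at most $e-d_j$ on $X$. Hence
\[
\Phi(y,x)=h(\sigma(x)v-v)(y)
\]
has total degree at most $e$ on $\F^n\times X$. Since $\sigma(x)v\in S$, each
$\Phi(\cdot,x)$ is within distance $\beta<\delta(e)$ of $f-h(v)$. By
Claim~\ref{clm:SZ}, $\sigma(x)v$ is constant on $X$. As $S$ spans, $\sigma$ is
constant on $X$. This holds for each $u_i$, so $\sigma$ is constant on the
cosets of $U$.

\medskip\noindent\emph{Step 3: $\sigma$ almost preserves distances.}
By Step~2 and~\eqref{eq:id}, $h'(v)=h(\sigma(x)v)$ on $x+U$. If this coset is
accurate for both $P$ and $P'$, then $|\Delta'(v)-\Delta(\sigma(x)v)|\le2\theta$
for $v\in S$. Also $|\Delta'(v)-\Delta(v)|\le\theta$, since the descriptions
agree. Thus the matrix $\gamma=\sigma(x)$ satisfies
\begin{equation}\label{eq:gen}
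\gamma S=S,\qquad|\Delta(\gamma v)-\Delta(v)|\le3\theta\quad(v\in S).
\end{equation}
This holds for at least a $1-2\eta$ fraction of $x$, and hence, as in Step~1,
for all $x$.

\medskip\noindent\emph{Step 4: the action.}
The matrices satisfying~\eqref{eq:gen} are invertible, and their set is closed
under inverses. Let $G$ be the group they generate, which depends only on $P$.
Let $v^0=(1,0,\dots,0)$ and $\cC=h(Gv^0)\subseteq\Lambda$. Every point of the
orbit $Gv^0$ is reached by fewer than $\ell$ generators, so
$\cC\subseteq B_d(f,\alpha+3\ell\theta)=B_d(f,\alpha+\epsilon)$.

For each $N$, the maps $\F^N\to G$ satisfying~\eqref{eq:deg} are closed under
pointwise products. They are finite in number, so they form a group. Let $\cG_N$
be the induced group of maps $\F^N\to\Sym(\cC)$. Affine substitutions
preserve~\eqref{eq:deg}, and each term $\sigma_{ji}(t)h_j(y)$ has degree at most
$d_i\le d$. So this is a polynomial action. Finally, \eqref{eq:id} with $v=v^0$
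gives $P'(x)=(\sigma(x)P)(x)$.
\end{proof}

\section{List-decoding size in the Hermitian window}\label{sec:window}

Between $\rho_2$ and $r_2$ the group $\cT_2$ need not be trivial. Part~2 of
Lemma~\ref{lem:main} shows that it contributes at most $q$ choices for each pair
of coordinates, just as a Hermitian matrix does.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The lower bound is in Lemma~\ref{lem:lower}. For the upper bound, apply
Lemma~\ref{lem:cover} with $k=2$ and $\epsilon=(r_2-\alpha)/2$. This gives
$2^{O_\alpha(n)}$ sets of the form~\eqref{eq:orbit}. Fix one of them. All
members of its $\cC$ are at distance less than $r_2$ from $f$. As $d\ge3$ and
$r_2<r_3$, Lemma~\ref{lem:main} shows that $\cT_3$ is trivial.

Let $\cG^0$ be the subgroup of $\cG_n$ of maps that are the identity on all the
coordinate axes. Its index is $2^{O(n)}$. For $\sigma\in\cG^0$ and $i<j$, the
restriction $\tau_{ij}$ of $\sigma$ to the $(i,j)$ coordinate plane lies in
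$\cT_2$. With the product taken in any fixed order,
\[
\sigma(x)=\prod_{i<j}\tau_{ij}(x_i,x_j).
\]
Indeed, both sides lie in $\cG_n$ and agree at the points with at most two
nonzero coordinates, so Claim~\ref{clm:interp} applies.

Hence the map $x\mapsto\sigma(x)P$ is determined by the way the $\tau_{ij}$ act
on the orbit $\cC'$ of $P$ in Lemma~\ref{lem:main}. There are at most
$q^{\binom n2}$ possibilities. Every member of $\cG_n$ is $\sigma_0\sigma$,
where $\sigma\in\cG^0$ and $\sigma_0$ is one of $2^{O(n)}$ coset
representatives. The corresponding codeword is determined by $\sigma_0$ and the
map $x\mapsto\sigma(x)P$. So the set~\eqref{eq:orbit} has size at most
$q^{n^2/2+O(n)}$.
\end{proof}

\appendix
\section{Lists on random flats}\label{sec:flats}

We prove Lemma~\ref{lem:flats} in degree $e$ from Theorem~\ref{thm:bounded} in
degree $e$. We then prove Theorem~\ref{thm:bounded} in degree $e$ from both
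statements in degree $e-1$. Since Theorem~\ref{thm:bounded} is trivial for
$e=0$, both follow by induction. The first step glues polynomials along
hyperplanes, an idea familiar from low-degree testing; see for
example~\cite{HSS}.

\begin{claim}\label{clm:hyper}
Let $\beta<\beta'<\delta(e)$. There is $K=K(q,e,\beta,\beta')$ such that for
every $m$ and every $f:\F^m\to\F$, all but at most $K$ affine hyperplanes $Z$
satisfy $B_e(f|_Z,\beta)\subseteq B_e(f,\beta')|_Z$.
\end{claim}

\begin{proof}
Let $\zeta=\beta'-\beta$, and let $\ell$ bound the sizes of the balls
$B_e(\cdot,\beta')$. Put $M=\lceil q/\zeta^2\rceil$ and $T=\ell M$, and let $N$
be a sufficiently large constant. Suppose more than $q^N$ hyperplanes fail. Then
$N$ of them have independent linear parts, and in suitable affine coordinates
they are $Z_i=\{x_i=0\}$, $i\le N$. Choose $g_i\in B_e(f|_{Z_i},\beta)$ with no
extension in $B_e(f,\beta')$.

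Let $I$ be a random $T$-element subset of $\{1,\dots,N\}$, and let
$Z_I=\bigcap_{i\in I}Z_i$. We show that with positive probability:
\begin{enumerate}
\item for every $i\in I$, the distance of $g_i$ from $f$ on $Z_I$ is at most
$\beta'$;
\item for all $i,j\in I$, if $g_i\ne g_j$ on $Z_i\cap Z_j$, then $g_i\ne g_j$ on
$Z_I$.
\end{enumerate}
For the first property, condition on $i\in I$ and consider the indicator of
$g_i\ne f$ on $Z_i$. Its means on $Z_I$ and on $Z_i$ differ by the sum of its
Fourier coefficients at the nonzero frequencies supported in $I\setminus\{i\}$.
There are at most $q^T$ such frequencies, and a fixed frequency is among them
with probability at most $T/N$. By Cauchy--Schwarz and Parseval, the expected
squared difference is at most $q^TT/N$.

For the second property, condition on $i,j\in I$ and fix a monomial of $g_i-g_j$
on $Z_i\cap Z_j$. It has at most $e$ variables, so it survives on $Z_I$ except
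with probability $eT/N$. The total failure probability is at most
$(T^2q^T/\zeta^2+eT^3)/N$, which is less than $1$.

Fix such an $I$. By the first property, $M$ of the $g_i$ coincide on $Z_I$, say
those with $i\in I_0$. By the second, any two of these agree on $Z_i\cap Z_j$.
Define $g\in\cP_e(\F^m)$ as follows. A monomial that omits $x_i$ for some
$i\in I_0$ receives its coefficient in $g_i$, and all other monomials receive
zero. This is well defined, and $g|_{Z_i}=g_i$ for $i\in I_0$.

The function $\nu(x)=\frac qM|\{i\in I_0:x_i=0\}|$ has mean $1$ and variance
less than $q/M\le\zeta^2$. Therefore
\[
\dist(g,f)\le\E[\nu\cdot1_{g\ne f}]+\E|\nu-1|\le\beta+\zeta=\beta',
\]
contrary to the choice of the $g_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flats}]
Decreasing $\zeta$ if necessary, choose $\beta'$ with
$\beta+\zeta<\beta'<\delta(e)$. Take $K$ from Claim~\ref{clm:hyper} for the
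radii $\beta+\zeta$ and $\beta'$, and let $\ell$ bound the sizes of the balls
$B_e(\cdot,\beta')$. Sample $Z$ by a chain of random hyperplanes
$\F^n=Z_n\supset\dots\supset Z_w=Z$.

Say that step $m$ fails if $Z_{m-1}$ is one of the $K$ exceptional hyperplanes
for $f|_{Z_m}$, or if restriction to $Z_{m-1}$ changes the distance from $f$ of
some member of $B_e(f|_{Z_m},\beta')$ by more than $q^{-m/3}$. By
Claim~\ref{clm:basic}(a), some step fails with probability at most
\[
\sum_{m>w}\big(Kq^{-m}+\ell q^{1-m/3}\big)=o(1).
\]
Suppose no step fails, and take $w$ so large that $\sum_{m>w}q^{-m/3}\le\zeta$.
By induction on $m$, each member of $B_e(f|_Z,\beta)$ extends to a member of
$\cP_e(Z_m)$ within distance $\beta+\sum_{w<j\le m}q^{-j/3}\le\beta+\zeta$ of
$f|_{Z_m}$. The case $m=n$ is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $e\ge1$, and choose $\beta<\beta_1<\beta_2<\delta(e)$. For
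$P\in B_e(f,\beta)$ let $\Lambda_P=B_{e-1}(f-P,\beta_2)$. By induction its size
is at most a constant $\ell$. Fix $\eta>0$ with $2\eta<\delta((q-1)e\ell)$.

Call a subspace $W$ \emph{good} for $P$ if it preserves degrees on the span of
$\Lambda_P$, and all but an $\eta$ fraction of its cosets $Z$ satisfy
\[
\dist(P|_Z,f|_Z)\le\beta_1,\qquad
B_{e-1}((f-P)|_Z,\beta_1)\subseteq\Lambda_P|_Z .
\]
By Claim~\ref{clm:basic} and Lemma~\ref{lem:flats} in degree $e-1$, a random
subspace of large constant dimension $w$ is good for $P$ with probability at
least $1/2$. We may assume $n\ge w$. Fix a $W$ that is good for at least half of
$B_e(f,\beta)$.

Suppose $W$ is good for $P$ and $P'$, and $P|_W=P'|_W$. Then $g=P'-P$ has degree
at most $e-1$ on every coset of $W$. So $g|_Z\in\Lambda_P|_Z$ for all but a
$2\eta$ fraction of the cosets $Z$. Apply Claim~\ref{clm:patch} to $g$ and the
span of $\Lambda_P$, and put $\Phi(y,x)=\sum_ic_i(x)h_i(y)$. This polynomial has
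degree at most $e$. We have $\Phi(\cdot,x)\in\Lambda_P$ for at least a $1-2\eta$
fraction of $x$, and hence for all $x$ by Claim~\ref{clm:basic}(c).

By Claim~\ref{clm:SZ}, $\Phi(\cdot,x)$ is one fixed $h\in\Lambda_P$. Then
$\dist(g,h)\le2\eta<\delta(e)$, so $g=h$. Thus $P'\in P+\Lambda_P$, and
$|B_e(f,\beta)|\le2\ell\,|\cP_e(W)|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} A. Bhattacharyya and A. Bhowmick. Using higher-order Fourier
analysis over general fields. arXiv:1505.00619.

\bibitem{BL} A. Bhowmick and S. Lovett. List decoding Reed-Muller codes over
small fields. arXiv:1407.3433.

\bibitem{BL2} A. Bhowmick and S. Lovett. Bias vs structure of polynomials in
large fields, and applications in information theory. arXiv:1506.02047.

\bibitem{DGM} P. Delsarte, J.-M. Goethals and F. J. MacWilliams. On generalized
Reed-Muller codes and their relatives. \emph{Information and Control} 16, 1970.

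\bibitem{Geil} O. Geil. On the second weight of generalized Reed-Muller codes.
\emph{Designs, Codes and Cryptography} 48, 2008.

\bibitem{GKZ} P. Gopalan, A. Klivans and D. Zuckerman. List-decoding Reed-Muller
codes over small fields. \emph{STOC}, 2008.

\bibitem{HSS} E. Haramaty, A. Shpilka and M. Sudan. Optimal testing of
multivariate polynomials over small prime fields. \emph{SIAM Journal on
Computing} 42, 2013.

\bibitem{HK} M. Homma and S. J. Kim. An elementary bound for the number of
points of a hypersurface over a finite field. \emph{Finite Fields and Their
Applications} 20, 2013.

\bibitem{KT} T. Kasami and N. Tokura. On the weight structure of Reed-Muller
codes. \emph{IEEE Transactions on Information Theory} 16, 1970.

\bibitem{KL} T. Kaufman and S. Lovett. The list-decoding size of Reed-Muller
codes. arXiv:0811.2356.

\bibitem{KLP} T. Kaufman, S. Lovett and E. Porat. Weight distribution and
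list-decoding size of Reed-Muller codes. \emph{IEEE Transactions on Information
Theory} 58, 2012.

\bibitem{Led2} E. Leducq. Second weight codewords of generalized Reed-Muller
codes. arXiv:1203.5244.

\bibitem{Led3} E. Leducq. On the third weight of generalized Reed-Muller codes.
arXiv:1401.5234.

\end{thebibliography}

\end{document}
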